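# WHEN DO BLOCK PROPOSALS AND CLIENT VOTES SUFFICE? A GOLDEN-RATIO THRESHOLD FOR FEDERATED BLACK-BOX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated protocols can avoid sending gradients by letting each client optimize a small parameter block, report its preferred point, and vote on the aggregate. Such messages reveal how a client ranks the points of a coordinate slice, but not how much it cares. We ask when this information suffices for training. For $\kappa$-conditioned convex losses with a common minimizer and anonymous reports, the query complexity has a phase transition at
$$\kappa_*=(\varphi+\sqrt\varphi)^2\approx 8.35,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
Below $\kappa_*$, an explicit rule that combines the proposals with a vote count converges linearly for any number of clients. Above $\kappa_*$, every adaptive randomized protocol needs exponentially many queries, in the number of disjoint blocks, to reduce its distance to the optimum by one percent. This holds even for two clients. We also find a sharp threshold for identified, possibly nonconvex clients: the tolerable relative gradient dissimilarity is $(\kappa+1)/(\kappa-1)$, for two clients at every slice condition number $\kappa$, and for arbitrarily many clients when $\kappa\le\kappa_*$.

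## 1 INTRODUCTION

Federated learning minimizes an average of private losses, and communication is often its main cost. BlackBoxFL (Anonymous, 2027) lowers this cost by exchanging the outcomes of local searches. Each client optimizes a few coordinates, the server forms a loss-weighted average of the proposals, and the clients vote on it. That paper's guarantees concern a separate method that evaluates the averaged loss exactly.

An exact block minimizer and an accept/reject vote are both *ordinal*: neither changes when the client's loss on the slice is rescaled. We ask what the best possible protocol can do with such messages. In particular, if all clients have the same optimum, can they find it by stating their preferences one block at a time?

For a single loss they can. Coordinate search by comparisons converges linearly at every condition number (Jamieson et al., 2012), and near-optimal comparison methods are known for smooth convex functions (Richtárik & Mahran, 2026). Anikin et al. (2026) give sharp thresholds for one sign-based box-splitting method, again for a single objective.

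For several losses, the negative results we know of mostly concern particular aggregators. Majority vote on gradient signs (Bernstein et al., 2018) is biased under heterogeneity (Chen et al., 2020; Jiang et al., 2026), as is averaging of locally rescaled directions (Wang et al., 2021; Sun & Tao, 2026). Iterative local voting converges for structured utility classes (Garg et al., 2019). Minimax bounds for clients with a shared optimum are available for gradient oracles (Novoselov et al., 2026). The closest conceptual precedent is the theorem of Benoît & Kornhauser (2010) that seat-by-seat elections are efficient only if dictatorial. It concerns one-shot discrete elections. We know of no earlier threshold that is sharp over all adaptive protocols with blockwise ordinal feedback.

**Main contributions.** We determine the critical condition number for anonymous clients (Theorem 4.1) and the critical dissimilarity for identified clients (Theorems 4.2 and 4.3). One memoryless rule attains both. The lower bounds allow unlimited memory, computation and message length. We also show that BlackBoxFL with exact local search can fail forever above $\kappa_*$, and that one coordinate shared by all blocks removes the first threshold.

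The lower bounds hide a random direction by concentration, following Nemirovski (1994), and use a smoothing step in the spirit of the symmetry-gap method (Vondrák, 2013). The hard instances, the aggregation rule and the inequality that makes the bounds meet are, to our knowledge, new.

## 2 PROBLEM FORMULATION

**Federated objective and blocks.** There are $K$ clients with $C^2$ losses $f_k:\mathbb R^d\to\mathbb R$. We minimize $f=\frac1K\sum_k f_k$ and assume $f^*=\inf f>-\infty$. The coordinates are divided into groups $G_1,\dots,G_m$, and a *block* is a nonempty subset of one group. The groups may be single coordinates, the parts of a fixed block partition, or the tensors within which BlackBoxFL redraws its blocks. Norms are Euclidean or spectral unless marked.

**Oracle model.** A query consists of a point $x$ and a block $I$. Its *slice* is $\{y:y_{-I}=x_{-I}\}$. Client $k$ answers with its entire preference order on the slice, that is, the set of pairs $(y,y')$ with $f_k(y)\le f_k(y')$.

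- The *labelled* oracle returns the list of the $K$ orders.
- The *anonymous* oracle returns their multiset.

A protocol is any measurable, adaptive, randomized procedure that makes queries and outputs a point.

One query determines the clients' minimizers over any box in the slice, their votes on any candidates in it, and the signs of their partial derivatives along $I$. Anonymity means that answers on different slices cannot be linked to a client. This is the situation when the server sees only per-block sums, medians or tallies.

**Regularity.** Fix $\kappa>1$ and put
$$S=\frac{\kappa-1}{\kappa+1}.$$
Multiplying all losses by one constant changes no answer, so we normalize curvature to the interval $[1-S,1+S]$. Since $\kappa_*$ corresponds to $S=\varphi^{-1/2}$,
$$\kappa<\kappa_*\iff S^2+S^4<1.\tag{1}$$

**Assumption 2.1 (Common optimum).** *Every $\nabla^2f_k(x)$ has spectrum in $[1-S,1+S]$, and all $f_k$ have the same minimizer $x^*$.*

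Under this assumption a labelled protocol can simply follow one client. The next two assumptions are weaker and allow nonconvex clients.

**Assumption 2.2 (Slice curvature).** *For all $k,j,x$, the principal submatrix of $\nabla^2f_k(x)$ indexed by $G_j$ has spectrum in $[1-S,1+S]$.*

**Assumption 2.3 (Gradient dissimilarity; cf. Karimireddy et al., 2020).** *There are $T,\zeta\ge0$ such that for all $x$,*
$$\frac1K\sum_k\|\nabla f_k(x)-\nabla f(x)\|^2\le T^2\|\nabla f(x)\|^2+\zeta^2 .$$

They are linked by a form of the classical Kantorovich inequality (Appendix A).

**Lemma 2.4.** *Assumption 2.1 implies Assumption 2.2, and Assumption 2.3 with $T^2=S^2/(1-S^2)$ and $\zeta=0$.*

## 3 THE PROPOSAL-AND-TALLY PROTOCOL

Fix $x$ and a coordinate $i$. Let $t_k$ be $x_i$ minus client $k$'s minimizer along that coordinate. Under Assumption 2.2,
$$\partial_if_k(x)=D_kt_k\quad\text{for some unknown }D_k\in[1-S,1+S].\tag{2}$$
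The server uses three averages, with the convention $\operatorname{sgn}0=1$:
$$u=\frac1K\sum_k\max(t_k,0),\qquad w=\frac1K\sum_k\max(-t_k,0),\qquad v=\frac1K\sum_k\operatorname{sgn}t_k .$$
Thus $v$ is the margin of a vote on the direction of movement.

If $|v|=1$, set $\Psi(t)=(1+S)(u-w)$. Otherwise define, for distinct $U,W\ge0$,
$$\Sigma(U,W)=\frac{(1-v)U+(1+v)W}{\sqrt{1-v^2}},\qquad J(U,W)=U-W-\frac{S^2\,\Sigma(U,W)^2}{U-W},$$
and set $\Psi(t)=\Psi_++\Psi_-$, where
$$\begin{aligned}
\Psi_+&=\max\{0,\;J((1+S)u,(1-S)w)\}&&\text{if }\kappa u>w,\\
\Psi_-&=\min\{0,\;J((1-S)u,(1+S)w)\}&&\text{if }u<\kappa w.
\end{aligned}$$
Each term is zero when its condition fails. The two terms correspond to the largest and the smallest average derivative compatible with (2). Each is discounted by the disagreement it would imply among the clients.

**Algorithm 1** Proposal-and-tally

> **Input:** initial model $x_0$; a partition of the coordinates into $B$ blocks; step size $\eta$.
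>
> **For** each cycle:
> 1. Draw a block $I$ uniformly, independently of the past.
> 2. For each $i\in I$, client $k$ computes its displacement $t_{ki}$ at the current model.
> 3. For all $i\in I$, the server sets $x_i\leftarrow x_i-\eta\,\Psi(t_{1i},\dots,t_{Ki})$.

A cycle uses one anonymous query. The following inequality is the core of the upper bounds (Appendix B).

**Lemma 3.1 (Alignment).** *Suppose $\kappa\le\kappa_*$ or $K=2$. Let $g_k=D_kt_k$ with arbitrary $D_k\in[1-S,1+S]$. Let $\gamma=\frac1K\sum_k g_k$ and $\sigma^2=\frac1K\sum_k(g_k-\gamma)^2$. Then*
$$\gamma\,\Psi(t)\ge\gamma^2-S^2\sigma^2,\qquad \Psi(t)^2\le\kappa^2(\gamma^2+\sigma^2).$$

The rule may move a coordinate in the wrong direction. The lemma charges this error to the variance in that coordinate, and Assumption 2.3 bounds the sum of these variances.

## 4 SHARP OPTIMIZATION GUARANTEES

**Anonymous clients.** Our main result locates the transition under a common optimum.

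**Theorem 4.1 (Golden-ratio threshold).**

*(i) Let $\kappa<\kappa_*$. There are $\eta,c>0$, depending only on $\kappa$, such that under Assumption 2.1, for any $K$ and any groups, $N$ cycles of Algorithm 1 give*
$$\mathbb E f(x_N)-f^*\le(1-c/B)^N\,(f(x_0)-f^*).$$

*(ii) Let $\kappa>\kappa_*$. There is $c>0$, depending only on $\kappa$, with the following property. For any even number $m$ of groups of equal size, there is a distribution over two-client $C^\infty$ instances satisfying Assumption 2.1 on which every protocol making $N$ anonymous queries outputs a point $\hat x$ with*
$$\Pr\big(\|\hat x-x^*\|\le0.99\,\|x^*\|\big)\le4(N+1)e^{-cm}.\tag{3}$$

When the groups are single coordinates, the cost of improving on the origin by a fixed factor therefore jumps from $O(d)$ to $e^{\Omega(d)}$ queries.

The exponential order is tight in that case. By (2), $d$ queries compute $V(x)=(\frac1K\sum_{k,i}t_{ki}^2)^{1/2}$, which is within a factor $\kappa$ of $\|x-x^*\|$. Given a ball of radius $R$ containing $x^*$, minimize $V$ over an $R/(2\kappa^2)$-net of size at most $(1+4\kappa^2)^d$. The result is within $R/2$ of $x^*$.

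**Identified clients.** Part (i) follows from a more general guarantee.

**Theorem 4.2 (Convergence for $ST<1$).** *Suppose Assumptions 2.2 and 2.3 hold, and $\kappa\le\kappa_*$ or $K=2$. Suppose $\theta:=1-S^2T^2>0$. Put $\eta=\theta/(2\kappa^2(1+T^2))$ and $\Delta=f(x_0)-f^*$. Then Algorithm 1 satisfies*
$$\frac1N\sum_{r<N}\mathbb E\|\nabla f(x_r)\|^2\le\frac{2B\Delta}{\eta\theta N}+\frac{4\zeta^2}{\theta}.$$
*If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu\in(0,1]$, then*
$$\mathbb Ef(x_N)-f^*\le\Big(1-\frac{\eta\mu\theta}{B}\Big)^N\Delta+\frac{2\zeta^2}{\mu\theta}.$$

Algorithm 1 uses neither identities nor memory. Granting both does not raise the threshold.

**Theorem 4.3 (Hardness for $ST>1$).** *Let $\kappa>1$ and $ST>1$. There are $c,m_0,L>0$, depending only on $S$ and $T$, with the following property. For any even number $m\ge m_0$ of groups of equal size, there is a distribution over two-client $C^\infty$ instances such that:*

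- *Assumptions 2.2 and 2.3 hold with $\zeta=0$, and $\|\nabla^2f_k\|\le L$;*
- *the average loss is $\frac12\|x-x^*\|^2$ plus a constant;*
- *every protocol making $N$ labelled queries obeys (3).*

The proofs are in Appendices C–E.

**Consequences for averaging.** BlackBoxFL also transmits loss values, which it uses as weights. These are not ordinal, so we treat that protocol directly. By *idealized BlackBoxFL* we mean Algorithm 2 of Anonymous (2027) with exact losses, no quantization, and exact local minimization over each search box.

**Proposition 4.4 (Weights and votes do not remove the barrier).** *Fix $\kappa>\kappa_*$ and any hyperparameters of idealized BlackBoxFL. For all large even $d$, there are two positive, strongly convex, $\kappa$-conditioned losses with a common minimizer $x^*$ for which every iterate started from $0$ satisfies $\|x-x^*\|>\frac12\|x^*\|$. This holds for every sequence of blocks and vote outcomes.*

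Uniform averaging of the proposals does not reach $\kappa_*$.

**Proposition 4.5 (The mean proposal is not enough).** *For every $\kappa>6$ and $d'\ge1$, there is a seven-client instance satisfying Assumption 2.1, with $x^*\ne0$, such that on every slice through $0$ of dimension at most $d'$ the clients' minimizers average to $0$.*

Both are proved in Appendix F.

## 5 COMMUNICATION EFFICIENCY

**Uplink and downlink.** In one cycle of Algorithm 1, each client sends $|I|$ scalars and receives $|I|$ scalars. The server needs only the sums defining $u,w,v$. Below $\kappa_*$, Theorem 4.1(i) gives relative accuracy $\varepsilon$ with $O_\kappa(d\log(1/\varepsilon))$ scalars per client in expectation. Above $\kappa_*$, longer messages cannot help, since the oracle already returns complete preference orders.

**Overlapping blocks.** A two-dimensional slice reveals how a client trades one coordinate against another. Blocks confined to groups never reveal this across groups. A single shared coordinate supplies the missing information (Appendix G).

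**Proposition 5.1 (A shared coordinate suffices).** *Suppose Assumption 2.1 holds with any $\kappa$, and the sets $\{1,i\}$, $1\le i\le d$, may be queried. Then $d$ anonymous queries at $x$ determine a point $x^+$ with $\|x^+-x^*\|\le(1-\kappa^{-2})\|x-x^*\|$.*

## 6 CONCLUSION AND LIMITATIONS

Anonymous blockwise preferences locate a common optimum efficiently when $\kappa<(\varphi+\sqrt\varphi)^2$, and need exponentially many queries when $\kappa$ is larger. For identified clients, the corresponding boundary is $ST=1$.

We do not settle the boundary cases $\kappa=\kappa_*$ in Theorem 4.1 and $ST=1$ in Theorem 4.2. Nor do we determine the dissimilarity threshold when $K>2$ and $\kappa>\kappa_*$. The lower bounds are exponential in the number of groups, with small constants, so they say little about models with few tensors. Proposition 4.4 does not have this restriction. Protocols that exploit loss values or gradient magnitudes lie outside the oracle model, including the truncated finite-difference search that BlackBoxFL implements. Our upper bounds assume exact line minimization and real-valued messages. We report no experiments.

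## REFERENCES

A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.

Anonymous. Communication efficient federated learning via distributed black-box zero order optimization. Under review, *ICLR*, 2027.

J.-P. Benoît and L. A. Kornhauser. Only a dictatorship is efficient. *Games and Economic Behavior*, 2010.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

N. Garg, V. Kamble, A. Goel, D. Marn, and K. Munagala. Iterative local voting for collective decision-making in continuous spaces. *JAIR*, 2019.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.

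W. Jiang, Z. Li, and L. Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv preprint, 2021.

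## A LEMMA 2.4 PROOF

Assumption 2.2 is immediate. Put $y=x-x^*$. Integrating the Hessian from $x^*$ to $x$ gives $\|\nabla f_k(x)-y\|\le S\|y\|$. Squaring and averaging over $k$,
$$\begin{aligned}
\frac1K\sum_k\|\nabla f_k-\nabla f\|^2&\le S^2\|y\|^2-\|\nabla f-y\|^2\\
&\le-\|\nabla f\|^2+2\|\nabla f\|\|y\|-(1-S^2)\|y\|^2 .
\end{aligned}$$
The maximum of the last expression over $\|y\|$ is $\frac{S^2}{1-S^2}\|\nabla f\|^2$. □

## B LEMMA 3.1 PROOF

*Step 1 (size).* The definition of $J$ gives $0\le\Psi_+\le(1+S)u$ and $-(1+S)w\le\Psi_-\le0$. So in all cases
$$|\Psi|\le(1+S)(u+w)\le\frac\kappa K\sum_k|g_k|,$$
and Cauchy–Schwarz gives the second claim.

If $|v|=1$, then $\gamma$ has the sign of $u-w$ and $|\gamma|\le(1+S)|u-w|$. Hence $\gamma\Psi\ge\gamma^2$. Assume from now on that $|v|<1$.

*Step 2 (reduction to a rectangle).* Let $U$ and $W$ be the averages of $\max(g_k,0)$ and $\max(-g_k,0)$. Then $\gamma=U-W$ and
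$$(U,W)\in\mathcal Q:=[(1-S)u,(1+S)u]\times[(1-S)w,(1+S)w].$$
For uniformly random $k$, the variable $\operatorname{sgn}t_k$ has variance $1-v^2$, and its covariance with $g_k$ is $U+W-v(U-W)$. By Cauchy–Schwarz, $\sigma^2\ge\Sigma(U,W)^2$. The first claim is trivial for $\gamma=0$, so it suffices to show that on $\mathcal Q$,
$$\Psi\ge J(U,W)\ \text{ when }U>W,\qquad \Psi\le J(U,W)\ \text{ when }U<W.\tag{4}$$

*Step 3 (the two requirements are compatible).* We claim that
$$J(U,W)\le J(U',W')\tag{5}$$
whenever $U>W$, $U'<W'$, $U'\ge U/\kappa$ and $W\ge W'/\kappa$. The last two conditions hold for any two points of $\mathcal Q$.

On $\{U>W\}$, the function $J$ decreases in $W$. On $\{U'<W'\}$, it increases in $U'$. We may therefore assume $W=W'/\kappa$ and $U'=U/\kappa$. Since $J$ is positively homogeneous, we may write
$$(U,U')=\tfrac{1+y}{2}\,(1+S,\,1-S),\qquad (W,W')=\tfrac{1-y}{2}\,(1-S,\,1+S).$$
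Then $U-W=S+y$ and $W'-U'=S-y$, so $|y|<S$.

Put $\alpha=S^2$, $X=1-vy$ and $Y=y-v$. The numerators of $\Sigma(U,W)$ and $\Sigma(U',W')$ are $X+SY$ and $X-SY$. Hence
$$\begin{aligned}
J(U',W')-J(U,W)&=-2S+\frac{\alpha}{1-v^2}\left[\frac{(X+SY)^2}{S+y}+\frac{(X-SY)^2}{S-y}\right]\\
&=\frac{2S\,\Pi}{(\alpha-y^2)(1-v^2)},
\end{aligned}$$
where
$$\begin{aligned}
\Pi&=\alpha(X^2+\alpha Y^2-2yXY)-(\alpha-y^2)(1-v^2)\\
&=(\alpha-y^2)\big[(1+\alpha)v^2-2\alpha yv\big]+(1-\alpha)^2y^2 .
\end{aligned}$$
If $K=2$, then $v=0$ and $\Pi\ge0$. In general, completing the square gives
$$(1+\alpha)\Pi=(\alpha-y^2)\big[(1+\alpha)v-\alpha y\big]^2+\alpha^2y^4+(1-\alpha-\alpha^2)\,y^2 .$$
For $\kappa\le\kappa_*$ we have $\alpha+\alpha^2\le1$, so every term is nonnegative. This proves (5).

*Step 4 (conclusion).* Let $(U,W)\in\mathcal Q$ with $U>W$.

If $\Psi_-<0$, then (5) gives $\Psi\ge\Psi_-=J((1-S)u,(1+S)w)\ge J(U,W)$.

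Otherwise $\Psi=\Psi_+\ge0$, and we may assume $J(U,W)>0$. Write $J=\gamma\,(1-S^2(\Sigma/\gamma)^2)$. The ratio $\Sigma/\gamma$ is a positive increasing function of $W/U\in[0,1)$. Moving to the corner $((1+S)u,(1-S)w)$ weakly increases $\gamma$ and weakly decreases $W/U$. Hence $J(U,W)\le\Psi_+$.

This proves the first half of (4). The second follows by exchanging $u$ with $w$, $U$ with $W$, and $v$ with $-v$, which negates both $J$ and $\Psi$. □

## C THEOREMS 4.2 AND 4.1(i) PROOFS

Let $p\in\mathbb R^d$ collect the values of $\Psi$ for all coordinates at the current point $x$. Summing Lemma 3.1 over coordinates and applying Assumption 2.3,
$$\langle\nabla f,p\rangle\ge\theta\|\nabla f\|^2-S^2\zeta^2,\qquad \|p\|^2\le\kappa^2\big((1+T^2)\|\nabla f\|^2+\zeta^2\big).$$
The curvature of $f$ on any slice is at most $2$. Averaging over the block and using $S^2+\eta\kappa^2\le2$,
$$\begin{aligned}
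\mathbb E[f(x^+)\mid x]&\le f(x)-\frac\eta B\langle\nabla f,p\rangle+\frac{\eta^2}{B}\|p\|^2\\
&\le f(x)-\frac\eta B\Big(\frac\theta2\|\nabla f\|^2-2\zeta^2\Big).
\end{aligned}$$
Telescoping gives the first bound of Theorem 4.2. Substituting $\|\nabla f\|^2\ge2\mu(f-f^*)$ and iterating gives the second.

Under Assumption 2.1, take $\mu=1-S$. Lemma 2.4 gives $\zeta=0$ and $\theta=(1-S^2-S^4)/(1-S^2)$, which is positive by (1). Theorem 4.1(i) follows with $c=\eta\mu\theta$. □

## D THEOREM 4.1(ii) PROOF

The hard losses agree with two uninformative quadratics on a region that a protocol is unlikely to leave. For an orthogonal projection $P$, this region is
$$\mathcal N(P,\delta)=\{x:\|Px\|^2\le\delta^2(1+\|x\|^2)\}.$$
Decreasing $\delta$ shrinks the region, and we always take $\delta\le1/10$.

For a query $(x,I)$, let $x^\circ$ be $x$ with the coordinates in $I$ set to zero. The whole slice lies in $\mathcal N(P,\delta)$ if
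$$\|Px^\circ\|^2\le\tfrac{\delta^2}{2}(1+\|x^\circ\|^2)\quad\text{and}\quad\|Pe\|^2\le\tfrac{\delta^2}{2}\|e\|^2\ \text{ for all $e$ supported on }I.\tag{6}$$
Indeed, $\|P(x^\circ+e)\|^2\le2\|Px^\circ\|^2+2\|Pe\|^2$ and $x^\circ\perp e$.

**Lemma D.1 (Relocating a minimizer).** *Let $0<a<S$. There is $\delta>0$, depending only on $S-a$, with the following property. Let $q$ be a quadratic with Hessian $\mathrm{Id}+A$, where $\|A\|\le a$, and let $g=\nabla q(0)$. Let $P$ project onto an $A$-invariant subspace $E$ containing $g$ and a point $x^*$ with*
$$\|x^*\|\ge1,\qquad\|g+x^*\|\le a\|x^*\|.$$
*Then some $C^\infty$ function $F$ equals $q$ on $\mathcal N(P,\delta)$, has $\|\nabla^2F-\mathrm{Id}\|\le S$ everywhere, and is minimized at $x^*$.*

*Proof.* Choose a symmetric $A'$ that equals $A$ on $E^\perp$ and satisfies $\|A'\|\le a$ and $A'x^*=-g-x^*$. On $E$, a scalar multiple of a reflection or of the identity does this. The quadratic $p(x)=\frac12x^\top(A'-A)x$ depends only on $Px$, so $|p|\le\|Px\|^2$ and $\|\nabla p\|\le2\|Px\|$.

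Fix a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\epsilon\in(0,1)$ define
$$\ell(x)=\log\frac{4\|Px\|^2}{1+\|x\|^2},\qquad\chi=\omega(\epsilon\ell),\qquad F=q+\chi p,$$
with $\chi=0$ where $Px=0$. If $4\delta^2\le e^{-1/\epsilon}$, then $\chi$ vanishes on $\mathcal N(P,\delta)$. This set is a neighborhood of $\ker P$, so $F$ is smooth.

Since $\ell(x^*)\ge\log2$, we have $\chi=1$ near $x^*$. Thus $\nabla F(x^*)=g+x^*+A'x^*=0$.

Differentiation gives $\|\nabla\ell\|\le4/\|Px\|$ and $\|\nabla^2\ell\|\le4/\|Px\|^2$. Hence $\|\nabla\chi\|=O(\epsilon/\|Px\|)$ and $\|\nabla^2\chi\|=O(\epsilon/\|Px\|^2)$, with absolute constants. Therefore
$$\nabla^2F-\mathrm{Id}=(1-\chi)A+\chi A'+\nabla\chi\nabla p^\top+\nabla p\nabla\chi^\top+p\nabla^2\chi$$
has norm at most $a+O(\epsilon)$. Choose $\epsilon$ so that this is at most $S$. Then $F$ is strongly convex, and $x^*$ is its minimizer. □

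**The two quadratics.** Let each group have size $n=d/m$. Let $s\perp z$ be vectors that are constant on groups and have entries $\pm d^{-1/2}$. The sign matrix $\Lambda=\operatorname{diag}(d\,s_iz_i)$ exchanges $s$ and $z$. Define
$$q_\pm(x)=\tfrac12(x\mp s)^\top(\mathrm{Id}\pm a\Lambda)(x\mp s)=\tfrac12\|x-az\|^2+\tfrac{1-a^2}{2}\pm h(x),\tag{7}$$
where $h(x)=\frac a2x^\top\Lambda x-\langle s,x\rangle$.

Since $\Lambda$ is diagonal and constant on any block $I$, the loss $q_\pm$ orders a slice by the distance from $y_I$ to $\pm s_I$. These orders do not depend on $z$, which only determines which client cares more about each group.

Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_{m/2}$, and define the orthonormal vectors
$$b_\pm=d^{-1/2}\sum_j\varepsilon_j\,(\mathbf 1_{G_{2j-1}}\pm\mathbf 1_{G_{2j}}).$$

**Lemma D.2 (Hiding the optimum).** *Let $P$ project onto $\operatorname{span}(b_-)$ or onto $\operatorname{span}(b_+,b_-)$. Suppose that the two losses equal $q_\pm$ on $\mathcal N(P,\delta)$, that $Px^*=x^*\ne0$, and that the oracle's answers for $(q_+,q_-)$ do not depend on $\varepsilon$. Then (3) holds with $c=\delta^2/16$.*

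*Proof.* We may assume $m\ge4/\delta^2$, since otherwise the bound exceeds one. If $e$ is supported on a group, then $\|Pe\|^2\le2\|e\|^2/m$. So the second condition in (6) always holds.

For a fixed $x$, write $\langle b_\pm,x\rangle=\sum_j\varepsilon_jc_j$. By Cauchy–Schwarz, $\sum_jc_j^2\le2\|x\|^2/m$. Hoeffding's inequality states that $\Pr(|\sum_j\varepsilon_jc_j|>r)\le2\exp(-r^2/(2\sum_jc_j^2))$. Applying it to both vectors with $r=\delta\|x\|/2$ gives
$$\Pr\big(\|Px\|^2>\tfrac{\delta^2}{2}\|x\|^2\big)\le4e^{-\delta^2m/16}.\tag{8}$$

Fix the protocol's randomness and run it against $(q_+,q_-)$. Its queries and its output $\hat x$ do not depend on $\varepsilon$. Apply (8) to $\hat x$ and to the $N$ points $x^\circ$. Outside an event of probability $4(N+1)e^{-\delta^2m/16}$, every queried slice lies in $\mathcal N(P,\delta)$ and $\|P\hat x\|\le\delta\|\hat x\|$.

In that case, by induction on the queries, the run against the true losses is identical. Its output satisfies
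$$\|\hat x-x^*\|^2\ge\|\hat x\|^2-2\delta\|\hat x\|\|x^*\|+\|x^*\|^2\ge(1-\delta^2)\|x^*\|^2>0.99^2\|x^*\|^2.\qquad\square$$

*Proof of Theorem 4.1(ii).* Take $a=\varphi^{-1/2}$, so that $a<S$ and $a^2+a^4=1$. Put $s=b_+$, $z=b_-$, $E=\operatorname{span}(s,z)$ and
$$x^*=\lambda z,\qquad\lambda=\frac a{1-a^2}=\varphi^{3/2}>2 .$$
The subspace $E$ is $\Lambda$-invariant and contains $\nabla q_\pm(0)=-az\mp s$. Moreover,
$$\|\nabla q_\pm(0)+x^*\|^2-a^2\|x^*\|^2=(\lambda-a)^2+1-a^2\lambda^2=\frac{1-a^2-a^4}{1-a^2}=0 .$$
Lemma D.1 now gives losses $f_\pm$ that satisfy Assumption 2.1 with minimizer $x^*$ and equal $q_\pm$ on $\mathcal N(P,\delta)$.

On any block, the unordered pair $\{s_I,-s_I\}$ equals $\{\pm d^{-1/2}\mathbf 1_I\}$. So the anonymous answers for $(q_+,q_-)$ do not depend on $\varepsilon$, and Lemma D.2 applies. □

## E THEOREM 4.3 PROOF

Choose $a\in(0,S)$ and $T'$ with $1/a<T'<T$. Use (7) with $s=d^{-1/2}\mathbf 1$ and $z=b_-$. Now even the labelled answers for $(q_+,q_-)$ do not depend on $\varepsilon$. Below, $C$ and the implicit constants depend only on $S$ and $T$.

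*Step 1 (construction).* Write $x=\xi s+\tau z+x_\perp$ with $x_\perp$ orthogonal to $s$ and $z$. Then
$$h=-\xi(1-a\tau)+\tfrac a2x_\perp^\top\Lambda x_\perp .$$
There is a smooth $\psi$ with $|\psi'|\le T'$ and $\psi(a)=0$ such that $\beta(\tau):=1-a\tau-\psi(\tau)$ has compact support in $(\tau_0,\infty)$ for some $\tau_0>0$. To build it, follow $1-a\tau$ until slightly after $0$, then descend linearly to reach zero slightly before $a$. This is possible because $T'>1/a$. Stay at zero until $1/a$, follow $1-a\tau$ thereafter, and mollify with a narrow symmetric kernel.

For $R\ge2$, let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that is $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Define
$$f_\pm=q_\pm\pm\chi\,\xi\,\beta(\tau).$$
Their average is $\frac12\|x-az\|^2$ plus a constant, so $x^*=az$.

*Step 2 (dissimilarity).* We must show $\|\nabla H\|\le T\|\nabla f\|$ for $H=h+\chi\xi\beta$. The function $h_1=h+\xi\beta=-\xi\psi(\tau)+\frac a2x_\perp^\top\Lambda x_\perp$ satisfies
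$$\begin{aligned}
\|\nabla h_1\|^2&=\psi^2+\xi^2\psi'^2+a^2\|x_\perp\|^2\\
&\le T'^2\big((\tau-a)^2+\xi^2+\|x_\perp\|^2\big)=T'^2\|\nabla f\|^2 .
\end{aligned}$$
This settles the region $\|x\|\le R$.

Elsewhere, use $\nabla H=(1-\chi)\nabla h+\chi\nabla h_1+\xi\beta\nabla\chi$. Here $\nabla h=a\Lambda\nabla f-(1-a^2)s$, and the last term has norm at most $C$. Hence $\|\nabla H\|\le T'\|\nabla f\|+C$. Since $\|\nabla f\|\ge R-1$ in this region, the claim holds for large $R$.

*Step 3 (curvature).* Let $e$ be a unit vector supported on a group. The derivatives of $\xi$ and $\tau$ along $e$ have size at most $m^{-1/2}$, and $|\xi|\le2R$ on the support of $\chi$. By the product rule,
$$|\partial_e^2(\chi\xi\beta)|\le C\Big(\frac1R+\frac1{\sqrt m}+\frac Rm\Big).$$
Choose $R$, and then $m_0$, so that this is at most $S-a$. Assumption 2.2 follows. For arbitrary unit $e$, the same computation gives $\|\nabla^2f_\pm\|\le L:=2+CR$.

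*Step 4 (hiding).* Let $P=zz^\top$, and choose $\delta$ with $\delta^2(1+4R^2)\le\tau_0^2$. At each point of $\mathcal N(P,\delta)$, either $\chi=0$ or $|\tau|\le\tau_0$. So $f_\pm=q_\pm$ there, and Lemma D.2 applies. □

## F PROPOSITIONS 4.4 AND 4.5 PROOFS

*Proof of Proposition 4.4.* Let $d'$ be the block size. Take any instance from the proof of Theorem 4.1(ii) with $m=d\ge4d'/\delta^2$, and let
$$\mathcal K=\{x:\|x\|_\infty\le\delta/(2\sqrt d)\}.$$
For $x\in\mathcal K$ and any coordinate set $I$ with $|I|\le d'$, we have $\|x^\circ\|\le\delta/2$ and $\|Pe\|^2\le2d'\|e\|^2/d$ for $e$ supported on $I$. So (6) holds. Since $q_\pm$ are separable, the two slice minimizers are $\pm s_I$.

We make three adjustments, none of which changes the condition number.

1. Rescale the variable so that the protocol's box radius is $2/\sqrt d$ in the present coordinates. Every search box centered in $\mathcal K$ then contains both minimizers.
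2. Each client improves its loss by at least $(1-a)(1-\delta/2)^2/(2d)$. Multiply both losses by a constant so that both clients always pass the transmit-gate.
3. Add a common constant so that, on $\{\|x\|_\infty\le d^{-1/2}\}$, both losses take values in $[M,(1+\delta)M]$ for some $M\ge1$.

If the reported losses are $\lambda_\pm$, the server's candidate is $s_I(\lambda_--\lambda_+)/(\lambda_-+\lambda_+)$. Its entries have size at most $\delta/(2\sqrt d)$. So the iterate stays in $\mathcal K$ whether blocks are skipped, accepted or rejected. Finally, $\|x\|<1$ on $\mathcal K$, while $\|x^*\|>2$. □

*Proof of Proposition 4.5.* Take seven groups of size $n$. Put $a=5/7<S$, $z=d^{-1/2}\mathbf 1$ and $x^*=\frac75z$. Let $q_k$ be a separable quadratic with curvature $1-a$ on $G_k$ and $1+a$ elsewhere. Let its gradient $g_k$ at $0$ equal $z$ on $G_k$ and $-z$ elsewhere. Then
$$\|g_k+x^*\|^2=\tfrac{24}{25}\le1=a^2\|x^*\|^2 .$$
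Apply Lemma D.1 to each $q_k$, with $E$ spanned by the indicators of $G_k$ and its complement.

For $e$ with at most $d'$ nonzero entries, $\|Pe\|^2\le d'\|e\|^2/n$. So (6) holds at $x=0$ once $n\ge2d'/\delta^2$. In each coordinate of the slice, one client proposes $-\frac72d^{-1/2}$ and six propose $\frac7{12}d^{-1/2}$. These sum to zero. □

## G PROPOSITION 5.1 PROOF

Let $o_k$ be the first coordinate of the minimizer of $f_k$ on the line through $x$ along coordinate $1$. For $y$ on this line with $y_1\ne o_k$, put $\rho_k(y)=(y_1-o_k)/\partial_1f_k(y)$. This function extends continuously to $y_1=o_k$ and takes values in $[(1+S)^{-1},(1-S)^{-1}]$.

The client's order on the slice $\{1,i\}$ determines $o_k$. Wherever the slice gradient is nonzero, the order also determines its direction, as the normal to the sublevel set. Hence the order determines
$$\rho_k(y)\,\partial_if_k(y)=(y_1-o_k)\,\frac{\partial_if_k(y)}{\partial_1f_k(y)}$$
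for $y_1\ne o_k$, and by continuity at $y=x$.

The factor $\rho_k(x)$ does not depend on $i$. So $d$ anonymous queries determine
$$x^+=x-\frac1{\kappa K}\sum_k\rho_k(x)\nabla f_k(x).$$
Write $\nabla f_k(x)=H_k(x-x^*)$, where $H_k$ is the average Hessian on the segment from $x^*$ to $x$. The symmetric matrix $M=\frac1K\sum_k\rho_k(x)H_k$ has spectrum in $[1/\kappa,\kappa]$. Thus $x^+-x^*=(\mathrm{Id}-M/\kappa)(x-x^*)$, and $\|\mathrm{Id}-M/\kappa\|\le1-\kappa^{-2}$. □
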